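# How Powerful are Spectral Filters on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering and spectral Graph Neural Networks (GNNs) rely on the class signal being concentrated at a few graph frequencies. We prove that this fails in the sparse stochastic block model, however strong the communities are. At every constant average degree $d\ge4$, each frequency band containing $o(n)$ eigenvalues carries a vanishing fraction of the class signal. This holds for both the normalized Laplacian and the adjacency matrix, anywhere in the spectrum. Even when multiple eigenvalues are allowed, the best squared correlation between an eigenvector and the labels is $(1+o_d(1))e^{-d}$. We also show that linear spectral GNNs need filters of degree $\varepsilon^{-\Omega(1)}$ to exploit node features of strength $\varepsilon$, whereas $O(\log(1/\varepsilon))$ nonlinear layers suffice above the Kesten–Stigum threshold. As a by-product, the limiting eigenvalue distribution of the Erdős–Rényi graph has an almost everywhere positive density for every average degree $d>1$.

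## 1 Introduction

A spectral GNN multiplies each graph frequency of the node features by a learned number. Wang & Zhang (2022) asked whether such filters are enough, or whether nonlinearity is needed. They proved that a linear GNN can produce any one-dimensional prediction if the normalized Laplacian has simple spectrum and no frequency is missing from the features.

Their filter interpolates the target at all $n$ eigenvalues, so it must be chosen with the target in hand. To predict unknown labels from noisy features, a filter has to find frequencies at which the class signal dominates the noise. In a block model with degree much larger than $\log n$, a single eigenvector does this. At constant degree, the leading eigenvectors localize on high-degree nodes or dangling trees. This leaves the possibility that the informative eigenvector survives deeper in the spectrum, where a learnable band-pass filter could select it.

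We prove that it does not survive. Its energy is spread over a linear number of eigenvectors, at every signal strength (Theorem 4.1). The only frequencies that individually carry class signal are those that also carry a positive fraction of white noise (Theorem 4.2). The proof needs a lower bound on the probability of resonances in a random tree, and this bound also gives a new result on the eigenvalue density (Theorem 4.3).

We then return to the question of nonlinearity. As the features become weak, all filters with a bounded number of passbands fail, and polynomial filters need exponentially more propagation steps than a nonlinear network (Theorem 5.1 and Proposition 5.2).

## 2 Preliminaries

Let $A$ be the adjacency matrix, $D_x$ the degree of node $x$, and $D$ the diagonal degree matrix. Put $\hat A=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes. Filters of the normalized Laplacian $I-\hat A$ are the same as filters of $\hat A$. Throughout, $H$ denotes either $\hat A$ or $A$, and a *frequency* is a point of its spectrum.

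### 2.1 Sparse Block Model

Fix $a,b>0$. The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Each pair of nodes is joined independently, with probability $a/n$ if the labels agree and $b/n$ otherwise. Put
$$d=\frac{a+b}2,\qquad \theta=\frac{a-b}{a+b}\in(-1,1).$$
The graph is homophilic if $\theta>0$ and heterophilic if $\theta<0$.

The labeled graph converges locally in probability to a Galton–Watson tree $T$ with root $o$ and Poisson$(d)$ offspring (Mossel et al., 2015). Its labels satisfy $\mathbb E[\sigma_x\sigma_y\mid T]=\theta^{\operatorname{dist}(x,y)}$. The tree obeys the *mass transport principle*: under any nonnegative transport rule that ignores the root, the expected mass sent by $o$ equals the expected mass it receives (Aldous & Lyons, 2007).

### 2.2 Signal and Noise Spectra

For a set $I\subseteq\mathbb R$, define
$$\mu_n(I)=\frac1n\operatorname{tr}\mathbf 1_I(H),\qquad \nu_n(I)=\frac1n\|\mathbf 1_I(H)\sigma\|^2 .$$
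These are the fractions of white noise and of class signal that lie in $I$. The *squared correlation* of a nonzero vector $u$ with the labels is $\langle u,\sigma\rangle^2/(n\|u\|^2)$. Its maximum over the range of $\mathbf 1_I(H)$ is $\nu_n(I)$.

Both measures converge weakly in probability. The limit $\mu$ is the expected spectral measure of $H$ at the root of $T$. To describe the limit $\nu$, let $\mathcal H$ be the space of square-integrable functions of the rooted labeled tree. Write $f(x)$ for the value of $f\in\mathcal H$ when the root is moved to $x$. Then $(Hf)(o)=\sum_xH_{ox}f(x)$ defines a self-adjoint operator on $\mathcal H$, and $\nu$ is the spectral measure of the vector $\sigma_o$. Appendix A.1 gives the details for the unbounded operator $A$.

## 3 Related Work

### 3.1 Expressive Power of Spectral GNNs

Work following Wang & Zhang (2022) mostly studies which functions can be represented and which graphs can be distinguished (Hordan et al., 2026; Wang et al., 2026). Block models with node features (Deshpande et al., 2018) are a standard statistical benchmark for learnable filters (Chien et al., 2021). Wei et al. (2022) compare linear and nonlinear one-step aggregation on these models. Baranwal et al. (2023) derive the optimal local classifier at constant degree. We bound what arbitrarily deep linear filtering can do.

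### 3.2 Spectral Methods on Sparse Graphs

For fixed $\theta\ne0$ and $d\gg\log n$, matrix concentration gives an eigenvector whose correlation with the labels tends to one (Oliveira, 2009). Localization of the leading eigenvectors at constant degree is discussed by Krzakala et al. (2013), Kawamoto & Kabashima (2015) and Abbe et al. (2020). The known remedies change the operator, for example by regularization (Le et al., 2017) or by non-backtracking walks (Bordenave et al., 2018). To our knowledge, no earlier result excludes informative eigenvectors throughout the spectrum above the Kesten–Stigum threshold $d\theta^2=1$.

### 3.3 Spectra of Random Trees

For $H=A$, Bordenave et al. (2017) proved that $\mu$ has a continuous part exactly when $d>1$. Arras & Bordenave (2023) obtained an absolutely continuous part for large $d$.

Our proofs borrow several ideas.

- Resonances destroy eigenvalues in the work of Simon & Wolff (1986) and Aizenman & Warzel (2013).
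- Linear estimators on trees correspond to flows in Evans et al. (2000).
- The change of measure along a ray follows Lyons et al. (1995).
- The finiteness of the components of an eigenvector's support is due to Salez (2020).
- At frequency zero, our classification of subtrees reduces to the rank recursion of Bordenave et al. (2011).

The main external input is the Fourier decay theorem of Li (2022), stated in Appendix A.3.

## 4 Power of a Frequency Band

This section states the main theorem and discusses its ingredients. The proofs are given in Appendix A.

**Theorem 4.1.** *Let $a,b>0$ with $d\ge4$, and let $H\in\{\hat A,A\}$.*

1. *For every $\gamma>0$ there is $\delta>0$ such that, with probability tending to one, every interval $I$ containing at most $\delta n$ eigenvalues, counted with multiplicity, satisfies $\nu_n(I)\le\gamma$.*
2. *The largest squared correlation between an eigenvector of $H$ and the labels converges in probability to a constant $\beta$ with $e^{-d}\le\beta\le e^{-4d/5}$. As $d\to\infty$, $\beta=(1+o(1))e^{-d}$ uniformly in $\theta$.*

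The interval in part 1 may be chosen after seeing both the graph and the labels. In particular, all eigenvectors of simple eigenvalues are simultaneously asymptotically orthogonal to $\sigma$. By part 2, for large constant $d$ the best eigenvector is essentially no better than one supported on the isolated nodes.

### 4.1 Multiple Eigenvalues

Small components and dangling trees create eigenspaces of dimension proportional to $n$. These capture a positive fraction of even a random vector. The next theorem shows that $\nu$ has atoms only where the noise spectrum does.

Let $S_\lambda$ be the set of nodes of $T$ at which some $\lambda$-eigenvector of $H$ in $\ell^2(T)$ is nonzero. Then $\mathbb P(o\in S_\lambda)>0$ exactly when $\mu(\{\lambda\})>0$.

**Theorem 4.2.** *For all $a,b>0$ and all real $\lambda$, the function $f=\mathbf 1_{\{\lambda\}}(H)\sigma\in\mathcal H$ vanishes almost surely outside $S_\lambda$. Consequently $\nu(\{\lambda\})\le\mathbb P(o\in S_\lambda)$, and every atom of $\nu$ is an atom of $\mu$.*

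The proof follows the response of $f$ to the label noise on one edge. Behind that edge, the response is a square-summable solution of the eigenvalue equation. If such solutions extend along few paths, too little signal can reach the root. If they extend along many paths, the tree has so many resonances that a nonzero response would have infinite variance.

### 4.2 Eigenvalue Density

The resonance bound also shows that every supercritical degree produces an absolutely continuous part in the eigenvalue distribution. Note that $\mu$ depends only on $d$, and is the limiting distribution for $G(n,d/n)$.

**Theorem 4.3.** *For every $d>1$, the absolutely continuous part of $\mu$ has a density that is positive almost everywhere on $[-1,1]$ if $H=\hat A$, and almost everywhere on $\mathbb R$ if $H=A$.*

## 5 Power of Linear GNNs

Give node $i$ the feature $X_i=\varepsilon\sigma_i+\omega_i$, where the $\omega_i$ are independent standard Gaussians. A linear GNN outputs $Z=g(\hat A)X$. The continuous filter $g\ne0$ may depend on $a,b,\varepsilon$, but not on $n$. As $n\to\infty$, the absolute correlation of $Z$ with the labels converges in probability to
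$$\rho_\varepsilon(g)=\frac{\varepsilon\,|\int g\,d\nu|}{\big(\varepsilon^2\int g^2\,d\nu+\int g^2\,d\mu\big)^{1/2}}. \tag{1}$$

### 5.1 Choice of Filter

Say that $g$ has *at most $k$ passbands* if every set $\{|g|>t\}$ is a union of at most $k$ intervals. Monotone filters of any degree, heat kernels, PageRank filters and rational filters of bounded order all have boundedly many passbands.

**Theorem 5.1.** *Let $a,b>0$.*

1. *For each fixed $k$, the supremum of $\rho_\varepsilon(g)$ over filters with at most $k$ passbands tends to zero as $\varepsilon\to0$.*
2. *For each $\gamma>0$ there is $c>0$ such that every polynomial filter of degree at most $K$, where $K\ge1$, with $\rho_\varepsilon(g)\ge\gamma$ satisfies $K\ge c\,\varepsilon^{-c}$.*

Both bounds concern the filter itself, so they hold for every polynomial basis.

### 5.2 Role of Nonlinearity

For comparison, we record what the classical estimator of Kesten & Stigum (1966) achieves.

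**Proposition 5.2.** *Suppose $\kappa=d\theta^2>1$ and $\gamma^2<1-1/\kappa$. A network with $O(\log(1/\varepsilon))$ layers reaches limiting correlation at least $\gamma$. Each layer consists of the filter $\hat A$ and node-wise maps of two channels and the degree.*

This network uses nonlinearity only to multiply signals by functions of the degree between propagation steps. That operation alone reduces the required number of steps exponentially.

## 6 Conclusion

In the sparse block model, no small band of eigenvectors contains the class signal, and linear spectral GNNs need exponentially more propagation than networks with node-wise nonlinearities.

Several questions remain open. For $d<4$ we prove Theorem 4.2, but not the finite-graph statement of Theorem 4.1. We do not exclude a non-atomic part of $\nu$ that is singular to $\mu$, so filters of unbounded complexity are not ruled out. Our results concern linear correlation and do not cover nonlinear rounding of an eigenvector. Finally, we give no rate in $n$, and for large $d$ the effect may appear only on very large graphs.

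## A Proofs

### A.1 Branches at a Real Frequency

**Operators.** For $H=\hat A$, the operators on $\ell^2(T)$ and on $\mathcal H$ are self-adjoint contractions.

For $H=A$, the adjacency operator of a Poisson Galton–Watson tree is almost surely essentially self-adjoint (Bordenave et al., 2011). On $\mathcal H$, Hölder's inequality along the stationary random walk gives $\|A^k\mathbf 1\|^2\le\mathbb E D_o^{2k}\le(Ck)^{2k}$. So bounded functions are analytic vectors, and Nelson's theorem makes $A$ essentially self-adjoint on $\bigcap_{q<\infty}L^q$. The same bound gives $\mu$ and $\nu$ an exponential moment.

In both cases, polynomials are therefore dense in $L^2(\nu)$. The convergences $\mu_n\to\mu$ and $\nu_n\to\nu$ follow from the convergence of moments, which are averages of local statistics.

**Path formula.** We repeatedly use the Mecke formula for Poisson processes. The expected number of descending paths $o=x_0,\dots,x_r$ with a given property is $d^r$ times the probability of that property in the following tree. Take a fixed path, attach an independent Poisson$(d)$ family of Galton–Watson *side branches* at each of $x_0,\dots,x_{r-1}$, and root an independent Galton–Watson tree at $x_r$.

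**Branches.** Set $w_x=D_x$ and $\alpha=\lambda$ if $H=\hat A$. Set $w_x=1$ and $\alpha=0$ if $H=A$. Let $W=\operatorname{diag}(w_x)$. After the substitution $f=W^{1/2}u$, the eigenvalue equation at a non-isolated node and the norm become
$$\sum_{y\sim x}u(y)=\lambda w_xu(x),\qquad \|u\|^2=\sum_xw_x|u(x)|^2. \tag{2}$$
A *mode* is a finite-norm solution on all of $T$. Modes vanish outside $S_\lambda$. Call $\lambda$ *ordinary* if $\lambda\ne0$ and, when $H=\hat A$, also $|\lambda|<1$.

For a directed edge $(p,x)$, the *branch* $B=B_{(p,x)}$ is the component of $x$ after that edge is deleted. Degrees are still those of $T$. A *branch solution* is a real finite-norm function on $B\cup\{p\}$ satisfying (2) on $B$. Its *data* are $(u(p),u(x))$.

For $z=\lambda+i\eta$ with $\eta>0$, let $\Gamma_z$ be the $(x,x)$ entry of the inverse of $(A-zW)|_B$. It is analytic in $z$, with $\operatorname{Im}\Gamma_z>0$ and $|\Gamma_z|\le1/\eta$. Write $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$.

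**Lemma A.1.** *Either every branch solution has zero data, and we call $B$* open, *or $B$ has a* slope *$\Gamma\in\hat{\mathbb R}$. In the latter case the possible data form the line $u(x)=-\Gamma u(p)$, read as $u(p)=0$ when $\Gamma=\infty$, and $\Gamma_z\to\Gamma$ as $\eta\to0$. Moreover:*

- *If a child branch has slope $\infty$, then $B$ has slope $0$.*
- *Otherwise, if a child branch is open, then $B$ is open.*
- *Otherwise, $\Gamma=-1/(\lambda w_x+\sum_c\Gamma_c)\ne0$, where $c$ runs over the children of $x$.*

*Proof.* Let $v$ solve $(A-zW)|_Bv=\delta_x$. Then $v(x)=\Gamma_z$ and $\eta\|v\|^2=\operatorname{Im}\Gamma_z$. Pairing this equation with a branch solution $u$ gives
$$|u(x)+\Gamma_zu(p)|^2\le\eta^2\|u\|^2\|v\|^2=\eta\|u\|^2\operatorname{Im}\Gamma_z .$$
If $u(p)=1$, this implies $|u(x)+\Gamma_z|\le\eta\|u\|^2$. If the data are $(0,1)$, it implies $\operatorname{Im}\Gamma_z\to\infty$. So the limit of $\Gamma_z$ determines the line containing any nonzero data.

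The three rules follow by inserting the possible data of the children into $u(p)+\sum_cu(c)=\lambda w_xu(x)$. ∎

When no child is open, the quantity $\xi=\alpha+\Gamma$ satisfies
$$\xi=R(V),\qquad V=\sum_c\xi_c,\qquad R(v)=\alpha-\frac1{\lambda+v}. \tag{3}$$
Here $V=\infty$ if some summand is $\infty$. By Schur complements, the same recursion holds for $\Gamma_z$, with $z$ in place of $\lambda$. The root entry of $(H-z)^{-1}$ is
$$G_T=-\frac1{z+V}\quad(H=A),\qquad G_T=-\frac{D_o}V\quad(H=\hat A,\ D_o\ge1). \tag{4}$$

For a Galton–Watson branch, define
$$s=d\,\mathbb P(\Gamma=\infty),\qquad t=d\,\mathbb P(\text{open}),\qquad d'=de^{-s}.$$
Poisson thinning and Lemma A.1 give $t=d'(1-e^{-t})$. We will use the following calculation. If $v>0$ and $v=d'(1-e^{-v})$, then
$$d'e^{-v}=\frac v{e^v-1}<1,\qquad d'\cdot d'e^{-v}=\Big(\frac{v}{2\sinh(v/2)}\Big)^2<1. \tag{5}$$

### A.2 Finite Trees

Let $\Xi$ be the set of finite values of $V$ at roots of finite trees.

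**Lemma A.2.**

1. *If $\lambda$ is ordinary, $\Xi$ is dense in $\mathbb R$. Hence $\mu$ has support $[-1,1]$ for $\hat A$ and support $\mathbb R$ for $A$.*
2. *For $H=\hat A$ and compact $J\subset(-1,1)\setminus\{0\}$, there are $c,C>0$ such that $\mu(I)\ge c|I|^C$ for every interval $I\subseteq J$.*

*Proof.* (1) Merging roots shows that $\Xi$ is closed under addition. Attaching a new root above the old one applies $R$ to $V$. In particular $\Xi$ contains $0$ and $\tau=R(0)\ne0$.

The set $\Xi$ contains numbers of both signs. For $A$, the number $R(k\tau)$ has sign opposite to $\tau$ when $k$ is large. For $\hat A$, the Möbius map $R$ has determinant one and trace $2\lambda$, so it is conjugate to a rotation. The forward orbit of $0$ is then dense, or it is periodic and contains $R^{-1}(0)=-\tau$.

A closed additive subsemigroup of $\mathbb R$ containing both signs is a group. The closure of $\Xi$ is not discrete, because the distinct values $R(k\tau)$ converge to $\alpha$. So it is $\mathbb R$.

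By (4), finite trees have eigenvalues arbitrarily close to $\lambda$. Each finite tree has positive probability, which proves the claim about the support.

(2) Fix $\lambda_0\in J$. Choose $v\in\Xi$ so large that $\phi(y)=R(v+y)$ satisfies $0<\phi'<1/2$ on $[-2,2]$. Choose finitely many $v_j\in\Xi$ such that the intervals $v_j+\phi((-1,1))$ cover $[-1,1]$. The values of these finitely many trees are rational functions of $\lambda$, so both properties persist near $\lambda_0$.

We claim that for every $y\in[-1,1]$ and $k\ge0$, some tree with $O(k+1)$ nodes and bounded degrees has $|V-y|\le2^{-k}$. For $k=0$ use a single node. For the induction step, write $y=v_j+\phi(y')$ with $|y'|<1$, and replace $y'$ by its approximation. This halves the error.

Taking $y=0$ and $k\ge1$ in (4) gives such a tree with an eigenvalue within $2^{-k}$ of $\lambda$. That eigenvalue has $\mu$-mass at least $e^{-O(k)}$. Compactness of $J$ makes the constants uniform. ∎

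### A.3 Resonances

We use the following consequence of the main theorem of Li (2022) on oscillatory integrals.

**Fourier decay theorem.** *Consider a compactly supported probability law on $\mathrm{SL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $P_*$ be its stationary probability measure on $\hat{\mathbb R}$. For every smooth compactly supported $\chi$ on $\mathbb R$, there are $c,C>0$ such that $|\int e^{iqv}\chi(v)\,dP_*(v)|\le C|q|^{-c}$ for all $q\ne0$.*

**Lemma A.3.** *Suppose each branch is measurably assigned a value $\xi\in\hat{\mathbb R}$ such that (3) holds almost surely, and $d\,\mathbb P(V\ne\infty)>1$.*

1. *With positive probability, there is an infinite ray from $o$ all of whose side branches have finite values.*
2. *If $\lambda$ is ordinary, the laws of $\xi$ and $V$ each dominate a positive multiple of $dv/(1+v^2)$.*

*Proof.* Choose $L$ such that $\pi=\mathbb P(|V|\le L)$ satisfies $d\pi>1$. If $\lambda$ is ordinary, also take $L\ge|\tau|$. Call a descending path $x_0,\dots,x_r$ *good* if, for each $i<r$, the sum $V_i$ of the side values at $x_i$ lies in $[-L,L]$. Let $N_r$ be the number of good paths. The path formula gives $\mathbb EN_r=(d\pi)^r$.

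For two paths that separate at $x_j$, discard the constraints at $x_j$. The remaining constraints involve independent families of side branches. Hence
$$\mathbb EN_r^2\le(d\pi)^r+\sum_{j<r}(d\pi)^j\,d^2\,(d\pi)^{2(r-j-1)}\le C(d\pi)^{2r}. \tag{6}$$
Thus $\mathbb P(N_r>0)\ge1/C$ for all $r$, and König's lemma proves part 1.

For part 2, let $P$ be the law of $\xi$. Let $g_0,g_1,\dots$ be independent maps $g_i(v)=R(V_i+v)$, where $V_i$ has the law of $V$ conditioned on $|V|\le L$. Let $P_r$ be the law of $g_0\circ\dots\circ g_{r-1}(\xi)$, with $\xi\sim P$ independent of the maps. For continuous $\varphi$, the path formula and (6) give
$$\Big|\int\varphi\,dP_r\Big|=\frac{|\mathbb E[N_r\varphi(\xi_o)]|}{(d\pi)^r}\le\sqrt C\,\|\varphi\|_{L^2(P)} .$$
A weak limit $P_*$ of Cesàro averages of the $P_r$ is stationary and obeys the same bound. Therefore $P_*\ll P$.

The conditioned law of $V$ charges $0$ and $\tau$. So the generated group contains $R$, the translation by $\tau$, and the conjugate of that translation by $R$. The last two are parabolic maps with different fixed points, so the group is Zariski dense.

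Since $R(\infty)\ne\infty$, the measure $P_*$ is not concentrated at $\infty$. Choose a cutoff $\chi\ge0$ with $\chi P_*\ne0$. By the Fourier decay theorem, some convolution power $(\chi P_*)^{*k}$ has a density. This power is absolutely continuous with respect to $Q=(P|_{\mathbb R})^{*k}$. So $Q\ge h(v)\,dv$ for some bounded integrable $h\ge0$ with positive integral. As $h*h$ is continuous, $Q*Q$ dominates a multiple of Lebesgue measure on some interval.

Fix $v\in\Xi$. The children of the root may consist of $2k$ arbitrary branches together with a fixed finite forest whose values sum to $v$. So the law of $V$ dominates a multiple of $Q*Q*\delta_v$. By Lemma A.2, it dominates a multiple of Lebesgue measure on every compact interval.

It follows that the law of $\xi=R(V)$ dominates a multiple of $dv/(1+v^2)$ near $\infty$. So does the law of $V$, because the root can have exactly one child. This proves the claim for $V$ on all of $\hat{\mathbb R}$. Applying $R$ proves it for $\xi$. ∎

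**Corollary A.4.** *Suppose $t=0$ and $d'>1$, with $|\lambda|<1$ if $H=\hat A$. Then the law of the slope dominates a positive multiple of $dv/(1+v^2)$.*

*Proof.* Here $d\,\mathbb P(V\ne\infty)=d'$, so Lemma A.3 applies. It remains to exclude $\lambda=0$.

At $\lambda=0$, changing the sign of a solution on one side of the bipartition gives another solution. So every slope is $0$ or $\infty$. Along the ray from Lemma A.3, the side slopes are $0$, and the slopes on the ray alternate between $0$ and $\infty$.

Choose $x_i$ of slope $\infty$ and a branch solution with $u(x_i)=1$. It vanishes at $x_{i+1}$ and at the side children of $x_{i+1}$. Equation (2) then gives $u(x_{i+2})=-1$. Repeating gives $|u(x_{i+2k})|=1$ for all $k$, which contradicts the finite norm. ∎

### A.4 Proof of Theorem 4.2

The assertion is immediate when $o$ is isolated, so we ignore that event.

**Endpoints.** Let $H=\hat A$ and $\lambda=\pm1$. Every node of a finite tree with an edge lies in $S_\lambda$. On an infinite tree, the simple random walk $Y_k$ is at any given node with probability tending to zero. Since $|\theta|<1$,
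$$\mathbb E[f^2;\,T\text{ infinite}]\le\mathbb E[\sigma_o(\hat A^{2k}\sigma)(o);\,T\text{ infinite}]\le\mathbb E\big[\sqrt{D_o}\,|\theta|^{\operatorname{dist}(o,Y_{2k})};\,T\text{ infinite}\big]\to0 .$$
From now on, assume $|\lambda|<1$ if $H=\hat A$.

**Step 1: flows.** Put $u=W^{-1/2}f$, which solves (2). For $e=(p,x)$, define
$$\iota_e=\frac{\sigma_x-\theta\sigma_p}{1-\theta^2},\qquad F_e(y)=\mathbb E[u(y)\iota_e\mid T].$$
Each $F_e$ solves (2) on all of $T$. Note that $\mathbb E[\iota_e\sigma_y\mid T]$ equals $\theta^{\operatorname{dist}(x,y)}$ on $B_e$ and zero elsewhere.

Given $T$, the variable $\sigma_o$ and the $\iota_e$ with $e$ pointing away from $o$ form an orthogonal basis of the closed linear span of the labels. This span contains $u(o)$, because $f$ is a limit of polynomials in $H$ applied to $\sigma$. Bessel's inequality gives
$$(1-\theta^2)\,\mathbb E\sum_{e\text{ away from }o}w_oF_e(o)^2\le\mathbb Ef^2. \tag{7}$$
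Send each summand from $o$ to the tail of $e$. By mass transport, almost surely every $F_{(p,x)}$ has finite norm on $B_{(x,p)}$, the branch *behind* the edge.

Since $\sigma_x=\iota_{(p,x)}+\theta\iota_{(x,p)}$, the function
$$C_x=\mathbb E[u(\cdot)\sigma_x\mid T]-\theta\sum_{c\sim x}F_{(x,c)}$$
equals $F_{(p,x)}-\theta\sum_{c\sim x,\,c\ne p}F_{(x,c)}$ for every neighbor $p$ of $x$. It therefore has finite norm on each $B_{(x,p)}$, so it is a mode. Thus, if $o\notin S_\lambda$, every $C_x(o)$ is zero, and
$$F_{(p,x)}(o)=\theta\sum_{c\sim x,\,c\ne p}F_{(x,c)}(o),\qquad \mathbb E[u(o)\sigma_o\mid T]=\theta\sum_{c\sim o}F_{(o,c)}(o). \tag{8}$$
It now suffices to show that $F_e(o)=0$ whenever $o\notin S_\lambda$ and $e$ points away from $o$.

**Step 2: the case $t>0$ or $d'\le1$.** Suppose $o\notin S_\lambda$ and $F_e(o)\ne0$, where $e$ is the last edge of a descending path $x_0,\dots,x_r$. For $1\le i<r$, let $B_i=B_{(x_i,x_{i-1})}$ be the branch containing $o$. The data of $F_e$ on $B_i$ are nonzero. Otherwise its extension by zero would be a mode not vanishing at $o$. This imposes two constraints.

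(a) *No side branch at $x_i$ has slope $\infty$.* Such a branch forces $F_e(x_i)=0$. Combining $F_e|_{B_i}$ with a suitable solution on that branch, and zero elsewhere, gives a mode not vanishing at $o$.

(b) *Unless $B_i$ has slope $\infty$, no side branch at $x_i$ is open.* In this case $F_e(x_i)\ne0$, so $F_e$ has nonzero data on every side branch.

Let $L_r$ count the paths of length $r$ satisfying (a) and (b). In the path formula, $B_i$ is determined by the side branches at $x_0,\dots,x_{i-1}$. Condition on these.

- If $B_i$ has slope $\infty$, the constraints at $x_i$ have probability $d'/d$, and $B_{i+1}$ has slope $0$.
- Otherwise, the constraints have probability $d'e^{-t}/d$.

Give a branch the weight $\psi=\max(1,d')$ if it has slope $\infty$, and $\psi=1$ otherwise. By (5), $d'e^{-t}\max(1,d')\le1$. Therefore
$$d\,\mathbb E\big[\mathbf 1_{\text{(a),(b) at }x_i}\,\psi(B_{i+1})\mid B_i\big]\le\psi(B_i).$$
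Iteration gives $\sup_r\mathbb EL_r<\infty$, so $|\theta|^rL_r\to0$ almost surely.

By (7), the numbers $|F_e(o)|$, for $e$ pointing away from $o$, have a finite supremum $M$. For an edge $e$ at depth $j$, iterating (8) gives $|F_e(o)|\le M|\theta|^{r-j}L_r\to0$.

**Step 3: the case $t=0$ and $d'>1$.** Let $\mathbb E_e$ denote expectation for the tree formed by joining two independent branches $B\ni x$ and $B'\ni p$ by the edge $e=(p,x)$. By the path formula, $\mathbb E_e\varphi=d^{-1}\mathbb E\sum_{x\sim o}\varphi(o,x)$.

Define $F^z$ as we defined $F_e$, but from $f_z=(H-z)^{-1}\sigma$. Inequality (7) holds for every element of $\mathcal H$, and $\iota_e$ has bounded variance. Hence the linear map $f_z\mapsto(F^z(x),F^z(p))$ is bounded:
$$\mathbb E_e\frac{|F^z(x)|^2+|F^z(p)|^2}{D_x}\le C\|f_z\|^2\le\frac C{\eta^2}. \tag{9}$$
In this norm the pair is analytic in $z$. Also $(\lambda-z)F^z\to F_e$ at $x$ and $p$ as $\eta\to0$, because $(\lambda-z)f_z\to f$.

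Let $\Gamma_z$ and $\Gamma'_z$ belong to $B$ and $B'$. We claim that
$$F^z(p)=-\Gamma'_zF^z(x),\qquad\text{and}\qquad y_z:=F^z(x)+\Gamma_zF^z(p)\ \text{ depends only on }B. \tag{10}$$
Indeed, $(A-zW)F^z=h$, where $h(y)=\sqrt{w_y}\,\theta^{\operatorname{dist}(x,y)}$ on $B$ and $h=0$ on $B'$.

For $H=\hat A$ and $|z|>1$, the Neumann series of the random walk shows that $F^z$ is bounded. It also shows that bounded solutions on each branch are unique given the boundary value. Solving separately on $B'$ and $B$ gives (10), with $y_z=[((A-zW)|_B)^{-1}h](x)$. Analytic continuation extends (10) to the upper half-plane, since functions of $B$ form a closed subspace.

For $H=A$, set to zero the matrix entries at nodes of degree above $k$. On the event $\{D_x,D_p\le k\}$, the same argument applies starting from $|z|>k$. As $k\to\infty$, these operators converge on the cores described in Appendix A.1, hence in the strong resolvent sense. This gives (10) for $A$.

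By (10), $F^z(x)=y_z/(1-\Gamma_z\Gamma'_z)$. Define
$$b_\eta=\frac{\eta^2|y_z|^2}{D_x(1+|\Gamma_z|^2)},\qquad \Delta_\eta=\frac{|1-\Gamma_z\Gamma'_z|^2}{(1+|\Gamma_z|^2)(1+|\Gamma'_z|^2)} .$$
Then $b_\eta$ depends only on $B$, and
$$\eta^2\,\frac{|F^z(x)|^2+|F^z(p)|^2}{D_x}=\frac{b_\eta}{\Delta_\eta}. \tag{11}$$

No branch is open. So by Lemma A.1, $\Delta_\eta$ converges to $\Delta$, the squared chordal distance between $\Gamma'$ and $1/\Gamma$. Corollary A.4 and independence give $\mathbb E_e[1/\Delta\mid B]=\infty$. By Fatou's lemma, $\mathbb E_e[1/\Delta_\eta\mid B]\to\infty$ almost surely. On the other hand, (9) and (11) give
$$\mathbb E_e\Big[b_\eta\,\mathbb E_e[1/\Delta_\eta\mid B]\Big]\le C .$$
Hence $b_\eta\to0$ in probability.

On $\{\Delta>0\}$, equation (11) now gives $F_e(x)=F_e(p)=0$. So $F_e|_{B'}$ extends by zero to a mode. On $\{\Delta=0\}$, the two branches admit the same boundary values, so $F_e|_{B'}$ again extends to a mode. In both cases $F_e$ vanishes on $B'\setminus S_\lambda$, as required.

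Finally,
$$\nu(\{\lambda\})=\|f\|^2=\mathbb E[f\sigma_o;\,o\in S_\lambda]\le\|f\|\,\mathbb P(o\in S_\lambda)^{1/2}.\qquad∎$$

We record a consequence. As $\delta\to0$,
$$\Omega(\delta):=\sup\{\nu(I):I\text{ an interval},\ \mu(I)\le\delta\}\longrightarrow0. \tag{12}$$
Otherwise, a subsequence of indicator functions converges pointwise to that of an interval $I$ with $\mu(I)=0<\nu(I)$. By Lemma A.2, $I$ meets the support of $\mu$ in at most one point. That point would be an atom of $\nu$ but not of $\mu$.

### A.5 Proof of Theorem 4.1

Fix $\lambda$. Form a graph from the nodes of $S_\lambda$ and all edges incident to them. Call its connected components *blocks*.

**Lemma A.5.** *If $d\ge4$, all blocks are almost surely finite, and*
$$\mathbb P(o\in S_\lambda)\le\min\big\{e^{-4d/5},\ \exp\big(-d+d(d+1)e^{-4d/5}\big)\big\}.$$

*Proof.* First assume $|\lambda|<1$ if $H=\hat A$. Call a branch *blocked* if its slope is $0$. The *cluster* of a rooted tree consists of the root and the nodes reached from it without entering a blocked branch.

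*Clusters in $S_\lambda$ are finite.* Let $u$ be a mode with $u(o)\ne0$. Every child branch has finite slope, and $u(c)=-\Gamma_cu(o)$. By induction, the cluster of $o$ is its component in the support of $u$, and the tree determines $u$ there up to a scalar. So the finitely many maximizers of $|u|$ on the cluster depend neither on $u$ nor on which of its nodes is the root. Let every node of the cluster split a unit mass among them. Mass transport shows that the cluster is finite.

A branch of slope $\infty$ also has a finite cluster. If such branches occur, so do blocked ones, and joining one of each produces a mode with the same cluster.

*A fixed-point equation.* Let $m$ be $d$ times the probability that a branch is unblocked and has a finite cluster. We have just shown that $s\le m$. Unblocked children have intensity $d'$. The event defining $m$ says that no child has slope $\infty$ and no unblocked child has an infinite cluster. Hence
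$$m=d'e^{-(d'-m)},\qquad \mathbb P(o\in S_\lambda)\le m/d. \tag{13}$$

If $m<d'$, then $m<1$ by (5). If $m=d'$, all unblocked branches have finite clusters. Then no branch is open and the slopes take countably many values, so Corollary A.4 forces $d'\le1$. In either case $s\le m\le1$.

*Estimates.* We get $d'\ge4/e>m$, so (5) gives $md'<1$. As $d'\ge de^{-m}$, this yields $me^{-m}<1/4$ and $m<0.36$. Then $d'>2.79$, and $me^{-m}=d'e^{-d'}$ gives $m<0.22$. Thus $d'>0.8d$, and
$$m\le e^{0.22}(0.8d)e^{-0.8d}\le de^{-4d/5}.$$
It follows that $m(1+d)<1$ for $d\ge4$. Also, (13) gives $m/d=e^{m-s-d'}\le e^{-d+(d+1)m}$. These prove the probability bounds.

*Blocks are finite.* A path inside a block has no two consecutive nodes outside $S_\lambda$. At a node in $S_\lambda$, no side branch has slope $\infty$, and every unblocked side branch has a finite cluster. This condition has probability $m/d$. By the path formula, the expected number of such paths of length $r$ is at most a constant times the norm of
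$$\begin{pmatrix}m&d\\m&0\end{pmatrix}^r .$$
This tends to zero because $m+md<1$. So blocks are finite.

Finally, let $H=\hat A$ and $\lambda=\pm1$. A mode then has constant modulus, so the blocks are finite trees. Equation (13) holds with $s=0$ and $m=d\,\mathbb P(T\text{ finite})<d$, and the same estimates apply. ∎

**Convergence of atoms.** We show that $\mu_n(\{\lambda\})\to\mu(\{\lambda\})$ and $\nu_n(\{\lambda\})\to\nu(\{\lambda\})$ in probability. Weak convergence gives the upper bounds.

For the lower bounds, work in any graph. Let $\Pi_k$ project onto the span of the $\lambda$-eigenvectors that are supported in a ball of radius $k$. Those with inclusion-minimal support span the same space. Join two nodes if they lie in a common such minimal support. This is a local rule, and $\Pi_k$ decomposes over its connected classes.

On $T$, consider a solution of the eigenvalue equation supported in $S_\lambda$. Its restriction to any block is again a solution. So the classes above are contained in blocks and are finite. Hence $\Pi_k(o,o)$ and $(\Pi_k\sigma)(o)$ are almost surely determined by a finite ball around $o$. Local convergence gives, for each $k$,
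$$\mu_n(\{\lambda\})\ge\mathbb E\,\Pi_k(o,o)-o_{\mathbb P}(1),\qquad \nu_n(\{\lambda\})\ge\mathbb E\,(\Pi_k\sigma)(o)^2-o_{\mathbb P}(1).$$

On each block, $\Pi_k$ equals the full eigenprojection $\Pi$ once $k$ is large. This proves the claim for $\mu$.

By Theorem 4.2, the restriction of $f$ to each block lies in the range of $\Pi$. Averaging over finite blocks by mass transport gives
$$\|f\|^2=\mathbb E[f\sigma_o]=\mathbb E[f\cdot(\Pi\sigma)(o)].$$
Thus $\nu(\{\lambda\})\le\mathbb E(\Pi\sigma)(o)^2$, and Fatou's lemma proves the claim for $\nu$.

**Completion of the proof.** Weak convergence and convergence of every atom together imply uniform convergence over intervals:
$$\sup_I|\mu_n(I)-\mu(I)|+\sup_I|\nu_n(I)-\nu(I)|\to0\quad\text{in probability}.$$
Part 1 follows from (12).

The largest squared correlation of an eigenvector is $\max_\lambda\nu_n(\{\lambda\})$, which converges to $\beta=\max_\lambda\nu(\{\lambda\})$. Isolated nodes give $\beta\ge e^{-d}$. Theorem 4.2 and Lemma A.5 give the upper bounds in part 2. ∎

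### A.6 Proof of Theorem 4.3

For almost every ordinary $\lambda$, the boundary values $\Gamma_{\lambda+i0}$ of all branches almost surely exist, are finite, and obey the recursion (3). Write $G_T(\lambda)$ for the boundary value of (4), and $\mu_T$ for the spectral measure at the root.

Suppose $\operatorname{Im}\Gamma_{\lambda+i0}>0$ with positive probability. Then $\mathbb E\operatorname{Im}G_T(\lambda)>0$. Since $\mu$ dominates $\pi^{-1}\mathbb E\operatorname{Im}G_T(\lambda)\,d\lambda$, its density is positive at almost every such $\lambda$.

At the remaining frequencies, the boundary values are real and finite. Lemma A.3 applies because $d>1$. By (4),
$$c(\lambda):=\liminf_{q\to\infty}q\,\mathbb P(|G_T(\lambda)|>q)>0 .$$
Let $J$ be a compact interval inside an open interval $J'$. The part of $\mu_T$ outside $J'$ contributes a deterministically bounded amount to $G_T$ on $J$. So for large $q$, the weak-type $(1,1)$ inequality for the Cauchy transform gives
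$$q\,\big|\{\lambda\in J:|G_T(\lambda)|>q\}\big|\le C\mu_T(J'),$$
with an absolute constant $C$. Taking expectations and applying Fatou's lemma gives $\int_Jc\le C\mu(J')$. Hence $C\mu$ dominates $c(\lambda)\,d\lambda$. ∎

### A.7 Proof of Theorem 5.1

Scale $g$ so that the denominator in (1) equals one. Then $\|g\|_{L^2(\mu)}\le1$ and $\varepsilon\|g\|_{L^2(\nu)}\le1$. For every Borel set $E\subseteq[-1,1]$, Cauchy–Schwarz gives
$$\rho_\varepsilon(g)\le\varepsilon\sup_{[-1,1]\setminus E}|g|+\nu(E)^{1/2}. \tag{14}$$

For part 1, take $E=\{|g|>\varepsilon^{-1/2}\}$. This is a union of at most $k$ intervals, and $\mu(E)\le\varepsilon$. So $\rho_\varepsilon(g)\le\sqrt\varepsilon+\sqrt{k\,\Omega(\varepsilon)}$, which tends to zero by (12).

For part 2, choose a union $J$ of two compact intervals in $(-1,1)\setminus\{0\}$ such that the complement $E$ of $J\cup\{0,\pm1\}$ has $\nu(E)\le\gamma^2/4$. The points $0$ and $\pm1$ are atoms of $\mu$, because of isolated nodes and isolated edges. So $|g|\le C$ at those points.

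By Markov's inequality for polynomials, $|g|\ge\frac12\max_J|g|$ on a subinterval of $J$ of length at least $c/K^2$. Lemma A.2 and $\|g\|_{L^2(\mu)}\le1$ then give $\max_J|g|\le CK^C$. Now (14) yields $\gamma/2\le C\varepsilon K^C$. ∎

### A.8 Proof of Proposition 5.2

Set $h_0=X$, $h_1=AX$ and $h_2=Ah_1-Dh_0$. For $r\ge2$, set
$$h_{r+1}=Ah_r-(D-I)h_{r-1}.$$
Since $A=D^{1/2}\hat AD^{1/2}$, each step is a layer of the stated form. On a tree, $h_r(o)$ is the sum of the features at distance exactly $r$ from $o$.

Let $M_r$ be the corresponding sum of labels. Then $\mathbb E[\sigma_oM_r]=(d\theta)^r$. Splitting at the root gives $\mathbb EM_r^2=d\,\mathbb EM_{r-1}^2+(d\theta)^{2r}$, so $\mathbb EM_r^2=d^r\sum_{j=0}^r\kappa^j$. The Gaussian noise contributes variance $d^r$. The limiting squared correlation is therefore
$$\frac{\varepsilon^2\kappa^r}{1+\varepsilon^2\sum_{j=0}^r\kappa^j}\ \ge\ \Big(\frac1{\varepsilon^2\kappa^r}+\frac\kappa{\kappa-1}\Big)^{-1}.$$
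This exceeds $\gamma^2$ for $r=2\log(1/\varepsilon)/\log\kappa+O(1)$. ∎
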